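# A converse to the convergence theorems for evolution with randomly disturbed payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hofbauer and Sandholm (2007) proved that best responses to randomly disturbed payoffs lead large populations to approximate Nash equilibrium in stable games, potential games, and irreducible supermodular games. We prove a converse. Call a class of population games *closed* if it is preserved by taking nonnegative combinations, adding constants, splitting or freezing populations, and deleting or copying strategies. We show that a closed class either lies within the stable, the potential, or the supermodular games, or is universal in two senses. It contains games whose mean dynamic, under all small disturbances, approximates any given inward-pointing vector field on a cube, after aggregation and a change in the unit of time. For any given admissible disturbance distribution, it also contains games whose long run play avoids equilibrium and approximates any prescribed aggregate distribution on the cube.

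*JEL classification:* C72; C73

*Keywords:* Evolutionary game theory; Perturbed best response dynamic; Nonconvergence; Classification of games

## 1. Introduction

The evolutionary case for Nash equilibrium depends on the game being played. Myopic adjustment can cycle forever, and can even eliminate every strategy used in equilibrium [21]. Positive results therefore concern classes of games, and three classes dominate the literature: stable games, potential games, and supermodular games.

Hofbauer and Sandholm [13] treat all three in one model. Agents revise their strategies at random times and best respond to payoffs that have been hit by random shocks. For any number of populations and strategies, and any smooth shock distribution with full support, play approaches perturbed equilibrium in both the medium run and the long run. (In supermodular games they assume irreducibility, and their medium run result excludes a null set of initial states.) Each class is defined by a condition on the derivative of payoffs, and each requires its own proof. Nothing in these proofs indicates whether a fourth condition is waiting to be found.

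The question needs some discipline, since the set of all games in which evolution converges is itself a class. The three known classes share two properties that account for much of their usefulness. First, they are preserved when payoffs are added, so membership can be checked one interaction at a time. Second, they are preserved when a population is divided into groups, when some agents are held fixed, and when strategies are deleted or copied. We call a class with these properties *closed*.

We prove that there is no fourth closed class. Suppose that a closed class contains a game that is not stable, a game that is not a potential game, and a game that is not supermodular. These may be the same game, and the violations may be arbitrarily slight. Then:

- The class contains games in which aggregate behavior approximately follows any prescribed inward-pointing vector field on a cube, at a reduced speed. This happens eventually from every initial state, and under all sufficiently small disturbances (Theorem 3.1).
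- It contains a game in which, from an open set of initial states, medium run regret remains bounded away from zero as the disturbances vanish (Theorem 4.1).
- For any admissible disturbance distribution, including those behind logit and probit choice, it contains games whose stationary distributions avoid equilibrium. Their aggregate distributions can approximate any prescribed distribution on the cube (Theorem 4.2).

It follows that the three classes are exactly the maximal closed classes in which every attractor of the mean dynamic contains an equilibrium (Theorem 3.2).

Each violation has a separate role in the proof. A failure of stability lets us balance positive feedback against the agents' inertia, producing slowly moving aggregates. A failure of symmetry makes the interactions between these aggregates nonreciprocal. A failure of complementarity gives control of their signs.

The closest earlier converse is due to Hofbauer and Hopkins [12]. They show that a mixed equilibrium of a bimatrix game is asymptotically stable under all perturbed best response dynamics only if the game is linearly equivalent to a zero-sum game. Later work, such as [3,7], extends the sufficient conditions for convergence. Smale [18] embeds arbitrary dynamics in competitive systems, and Andrade et al. [1] approximate them by replicator dynamics. In those papers the interactions can be designed to suit the target. Here they must be assembled from a given supply, which may consist of a single 3 × 3 game.

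The form of our result recalls Schaefer's dichotomy [16] and the computational hardness theorems of [5,6]. The proof borrows several ideas. Dispersed payoff types generate smooth aggregate responses, as in Ely and Sandholm [8]. Tuned feedback creates slow variables, as in models of neural integrators [17]. Sums of functions of linear forms, computed by fast units, approximate vector fields, as in the theory of recurrent networks [10,20]. The long run argument compares entry and exit probabilities in the manner of [2,9].

Section 2 presents the model and defines closed classes. Section 3 studies the mean dynamic, and Section 4 the stochastic process. Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. The model

### 2.1. Population games

A population game has finitely many populations. Population $p$ has positive rational mass $m^p$ and strategy set $S^p=\{1,\dots,n^p\}$. The set of states is
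$$X=\Big\{x\ge 0:\ \sum_{i\in S^p}x^p_i=m^p\text{ for all }p\Big\},$$
and $TX$ is its tangent space. The payoff to strategy $i\in S^p$ is $F^p_i(x)$, where $F$ is continuously differentiable near $X$.

A *switch* is a vector $e^p_j-e^p_i$ with $i\le j$; in particular, zero is a switch. An *upward direction* is a nonnegative combination of switches. Every element of $TX$ is a difference of two upward directions.

The game $F$ is *stable*, a *potential game*, or *supermodular* if, respectively, the following holds at every $x\in X$:
$$z\cdot DF(x)z\le 0\quad\text{for all } z\in TX;\tag{SE}$$
$$z\cdot DF(x)z'=z'\cdot DF(x)z\quad\text{for all } z,z'\in TX;\tag{ES}$$
$$z\cdot DF(x)z'\ge 0\quad\text{for all upward } z,z'.\tag{SC}$$
These are the conditions of [13], except that we impose symmetry only on $TX$. The two versions of (ES) agree up to payoff changes that have no effect on choices [15].

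We measure disequilibrium by *average regret*,
$$R(x)=\frac{1}{\sum_p m^p}\sum_p\sum_{i\in S^p}x^p_i\Big(\max_{j\in S^p}F^p_j(x)-F^p_i(x)\Big).$$
It vanishes exactly at Nash equilibria. A game is *binary* if every population has two strategies.

### 2.2. Closed classes

Let $F$ be a game with state space $X$, and take a new list of populations with state space $X'$. Assign to each new population $q$ a population $p(q)$ of $F$ and a nondecreasing map $\alpha^q:S^q\to S^{p(q)}$. Let $\Pi$ be the linear map that sends mass on strategy $i\in S^q$ to strategy $\alpha^q(i)\in S^{p(q)}$. Let $\bar x\ge0$ be a vector of agents held fixed, with $\bar x+\Pi X'\subseteq X$. The game
$$F'^{\,q}_i(x')=F^{p(q)}_{\alpha^q(i)}(\bar x+\Pi x')$$
is said to be *derived* from $F$. This operation covers splitting a population, freezing part of it, deleting a strategy, and listing a copy of a strategy next to the original.

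**Definition.** A class $\mathcal G$ of population games is *closed* if:

(C1) whenever $F,F'\in\mathcal G$ have the same state space, $aF+bF'+c\in\mathcal G$ for all $a,b\ge0$ and all constant vectors $c$;

(C2) every game derived from a member of $\mathcal G$ belongs to $\mathcal G$.

No topological closure is assumed.

Each of the three classes is closed. Condition (C1) is immediate. For (C2), note that $DF'=\Pi^{\top}DF\,\Pi$, and that $\Pi$ preserves both tangent and upward directions.

We call a closed class *wild* if it is contained in none of the three. The games of strategic substitutes, defined by reversing the inequality in (SC), form a wild class. So does the smallest closed class containing the single-population game
$$F(x)=\begin{pmatrix}a&-b&b\\ b&a&-b\\ -b&b&a\end{pmatrix}x,\qquad a>0,\ b\ne0.$$
When $b/a$ is near zero, this is nearly a pure coordination game, which is a potential game. When $a/b$ is near zero, it is nearly standard Rock–Paper–Scissors, which is stable.

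### 2.3. Evolution with randomly disturbed payoffs

We use the process of [13]. Population $p$ has $Nm^p$ agents, where $N$ ranges over values for which these are integers. Agents revise at independent rate 1 Poisson times. A revising agent draws a vector $\zeta$ from a distribution $\nu^p$ and chooses the strategy maximizing $F^p_i(x)+\zeta_i$. The distribution is *admissible* if it has a strictly positive density and induces continuously differentiable choice probabilities.

Let $\tilde B^p(x)$ be the resulting vector of choice probabilities. The state $X^N_t$ is an irreducible Markov chain, with stationary distribution $\mu^N$. Its mean dynamic is the *perturbed best response dynamic*
$$\dot x^p=m^p\tilde B^p(x)-x^p,\tag{P}$$
whose rest points are the *perturbed equilibria*. By Kurtz's theorem [14], on any bounded time interval the maximal distance between $X^N_t$ and the solution of (P) with the same initial state tends to zero in probability, uniformly in that state.

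In a binary game, we call the disturbances *$\rho$-small* if $\nu^p(|\zeta_2-\zeta_1|>\rho)\le\rho$ for every $p$. If in addition payoff differences are at most 1 in absolute value, then $R\le\rho$ at every perturbed equilibrium.

## 3. Analysis of the perturbed best response dynamic

### 3.1. Wild classes

Let $Q=[-\frac12,\frac12]^d$. A continuous vector field $V:Q\to\mathbf R^d$ *points inward* if $y_iV_i(y)<0$ whenever $|y_i|=\frac12$. Any continuous vector field on a compact set can be rescaled and extended to one of this kind.

**Theorem 3.1.** *Let $\mathcal G$ be a wild closed class, let $V:Q\to\mathbf R^d$ be continuous and point inward, and let $\delta>0$. There exist a binary game $F\in\mathcal G$, an affine map $Y:X\to\mathbf R^d$, a relatively open set $U\subseteq X$ with $Y(U)=\operatorname{int}Q$, and numbers $\varepsilon,\rho,t_0>0$ such that, for all $\rho$-small admissible disturbances:*

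(i) *every solution of* (P) *enters $U$ by time $t_0$, and no solution leaves $U$;*

(ii) *every solution in $U$ satisfies*
$$\Big|\frac1\varepsilon\frac{d}{dt}Y(x_t)-V(Y(x_t))\Big|\le\delta .$$

The map $Y$ is an ordinary aggregate. Each of its coordinates is the share of a certain set of agents who play a designated strategy, rescaled to $[-1,1]$. The game does not depend on the disturbance distributions, which may differ across populations.

### 3.2. The classification

An *attractor* of (P) is a nonempty compact invariant set that uniformly attracts a neighborhood of itself in $X$. That every attractor contain a perturbed equilibrium is a weak requirement. If it fails, then from an open set of initial states play eventually stays away from all perturbed equilibria.

**Theorem 3.2.** *Let $\mathcal G$ be a closed class, and fix any admissible distribution $\nu_0$ on $\mathbf R^2$. The following are equivalent.*

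(i) *All games in $\mathcal G$ are stable, or all are potential games, or all are supermodular.*

(ii) *For every game in $\mathcal G$ and all admissible disturbances, every attractor of* (P) *contains a perturbed equilibrium.*

(iii) *For every binary game in $\mathcal G$, with disturbance distribution $\nu_0$ in each population, every attractor of* (P) *contains a perturbed equilibrium.*

Thus restricting attention to a convenient choice rule, such as logit, yields no additional closed class.

**Corollary 3.3.**

(i) *A population game is stable, a potential game, or supermodular if and only if the smallest closed class containing it satisfies condition* (ii) *of Theorem 3.2.*

(ii) *Every closed class that strictly contains one of the three classes is wild.*

## 4. Nonconvergence theorems

We now return to the stochastic process and consider the two time horizons studied in [13].

### 4.1. Nonconvergence in the medium run

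**Theorem 4.1.** *Let $\mathcal G$ be a wild closed class. There exist a binary game $F\in\mathcal G$, a nonempty relatively open set $O\subseteq X$, and $c,\rho>0$ such that, for all $\rho$-small admissible disturbances, all initial states $X^N_0\to x_0\in O$, and all $t_1<\infty$,*
$$\lim_{N\to\infty}P\big(R(X^N_t)\ge c\text{ for all }t\in[0,t_1]\big)=1 .$$

Since $F$ and $c$ do not depend on the disturbances, play fails to approach Nash equilibrium even as the disturbances vanish.

### 4.2. Nonconvergence in the long run

Theorem 4.1 does not settle what happens over the infinite horizon. The process eventually leaves every attractor, and it might then spend nearly all of its time at an equilibrium with a tiny basin. The next theorem rules this out for suitable games.

As in [13], the process *converges in the long run* to a closed set $A$ if $\mu^N(O)\to1$ for every open $O\supseteq A$. We write $\mathcal W$ for the 1-Wasserstein distance.

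**Theorem 4.2.** *Let $\mathcal G$ be a wild closed class, let $\Gamma$ be a probability measure on $Q$, and let $\delta>0$. There is a $c>0$ with the following property. Let $\nu_0$ be an admissible distribution on $\mathbf R^2$, let $\eta>0$ be sufficiently small, and let each disturbance be $\eta$ times a draw from $\nu_0$. Then there exist a binary game $F\in\mathcal G$ with payoff differences at most 1 in absolute value, an affine map $Y:X\to\mathbf R^d$, and a compact set $A\subseteq X$ such that:*

(i) *$X^N_t$ converges in the long run to $A$, the set $A$ contains no perturbed equilibrium, and $R\ge c$ on $A$;*

(ii) *$\limsup_{N\to\infty}\mathcal W(\mu^N\circ Y^{-1},\Gamma)\le\delta$;*

(iii) *$|Y|\le\delta$ at every perturbed equilibrium.*

Multiplying payoffs by $1/\eta$ gives a game in $\mathcal G$ with the same behavior under $\nu_0$ itself.

Parts (ii) and (iii) separate equilibrium from long run behavior. All perturbed equilibria predict nearly the same value of $Y$, while its actual distribution is essentially arbitrary.

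## 5. The scope of the classification

Neither closure condition can be dropped. The union of the three classes satisfies (C2) and condition (ii) of Theorem 3.2, but not (C1). The 2 × 2 bimatrix games satisfy (C1), and (P) converges to perturbed equilibrium in all of them [4], but they do not satisfy (C2).

Our results concern classes, and a wild class contains many games in which evolution converges. Corollary 3.3 says that, for a game outside the three classes, convergence cannot survive all ways of combining the game with copies of itself. Any further sufficient condition for convergence must therefore give up (C1) or (C2), for instance by bounding the strength of externalities or by restricting who interacts with whom.

The games we construct have many populations, and the constants $\varepsilon$ and $c$ may be small. In Theorem 4.2, unlike Theorems 3.1 and 4.1, the game depends on the disturbance distribution, although the bounds on payoff differences and regret do not. Finally, the positive half of Theorem 3.2 asserts only the attractor property. For supermodular games, the stronger conclusions of [13] are established under irreducibility.

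## Appendix

Except in the proofs of Theorem 3.2 and Corollary 3.3, $\mathcal G$ is a wild closed class.

Let $\mathcal K_k$ be the convex cone generated by the $k\times k$ matrices
$$\big(z_i\cdot DF(\hat x)z_j\big)_{i,j\le k},$$
where $F\in\mathcal G$, $\hat x$ is an interior state of $F$, and $z_1,\dots,z_k$ are upward directions. The $z_i$ can be permuted or set to zero. Hence a matrix in $\mathcal K_2$, placed on any ordered pair of coordinates, gives a matrix in $\mathcal K_k$.

A *network* consists of a matrix $W\in\mathcal K_k$ and nondecreasing Lipschitz functions $\phi_1,\dots,\phi_k$ from $\mathbf R$ onto $[-1,1]$. Its vector field is
$$f_i(u)=\phi_i((Wu)_i)-u_i .$$
Let $L$ be a common Lipschitz constant for the $\phi_i$.

We first show that networks can be approximated by games in $\mathcal G$. These games have $k$ *groups*, each consisting of $J$ binary populations, all of equal mass. Let $u_{ij}$ be the share of population $(i,j)$ playing strategy 2 minus the share playing strategy 1. Put $u_i=J^{-1}\sum_ju_{ij}$. Let $\pi_{ij}$ be the payoff to strategy 2 minus the payoff to strategy 1 in population $(i,j)$.

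**Lemma A.1.** *For each network there is a constant $K_0$ with the following property. For every $\rho>0$, the class $\mathcal G$ contains a game of the form above with $|\pi_{ij}|\le K_0$ in which, at every state and for all $i$ and all $t\in\mathbf R$, both*
$$J^{-1}\#\{j:\pi_{ij}+t>0\}\quad\text{and}\quad J^{-1}\#\{j:\pi_{ij}+t\ge0\}$$
*are within $\rho$ of $\frac12\big(1+\phi_i((Wu)_i+t)\big)$.*

**Proof.** Write $W$ as a finite sum of terms $c\,(z_i\cdot DF(\hat x)z_j)$ with $c\ge0$. After shrinking the $z_i$ by a common factor and increasing $c$, each $z_i$ is a convex combination of switches.

Fix $J$ and one such term. Draw independent random switches $z^{ij}$ with mean $z_i$, for $i\le k$ and $j\le J$. For each of the finitely many realizations, derive a game from $F$ as follows. Population $(i,j)$ has mass $m$. Its two strategies are mapped to the two ends of $z^{ij}$, or to a single strategy if $z^{ij}=0$. The fixed agents are chosen so that the state of $F$ is
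$$\hat x+\frac m2\sum_{i,j}u_{ij}z^{ij}.$$
This is possible for small $m$ because $\hat x$ is interior. In the derived game, the payoff difference of population $(i,j)$ is
$$z^{ij}\cdot F(\hat x)+\frac m2\sum_{i',j'}\big(z^{ij}\cdot DF(\hat x)z^{i'j'}\big)u_{i'j'}+o(m).$$
By independence, the coefficient in parentheses has mean $z_i\cdot DF(\hat x)z_{i'}$ unless $(i',j')=(i,j)$. In that case it is bounded independently of $J$.

Multiply these games by $2c/(mJ)$, average over realizations, sum over the terms of $W$, and add constants. For any numbers $\theta_{ij}$, conditions (C1) and (C2) thus give a game in $\mathcal G$ with
$$\pi_{ij}=(Wu)_i-\theta_{ij}+O(1/J)+o(1),$$
uniformly in the state. The last term vanishes as $m\to0$ with $J$ fixed.

Choose the $\theta_{ij}$ in a fixed bounded interval so that $\phi_i(\theta_{ij})=(2j-1)/J-1$. For every $t$, the proportions of indices $j$ with $\theta_{ij}<t$ and with $\theta_{ij}\le t$ are within $1/J$ of $\frac12(1+\phi_i(t))$. Since $\phi_i$ is Lipschitz, it suffices to take $J$ large and then $m$ small. □

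We record three properties of the game in Lemma A.1.

First, under $\rho$-small disturbances, population $(i,j)$ chooses strategy 2 with probability between $1_{\{\pi_{ij}>\rho\}}-\rho$ and $1_{\{\pi_{ij}\ge-\rho\}}+\rho$. Hence solutions of (P) satisfy
$$|\dot u-f(u)|_\infty\le(4+L)\rho.\tag{1}$$

Second, suppose that all disturbances are distributed as $\eta\zeta$, and put
$$f^\eta_i(u)=E\,\phi_i\big((Wu)_i+\eta(\zeta_2-\zeta_1)\big)-u_i .$$
Integrating the conclusion of the lemma over $t=\eta(\zeta_2-\zeta_1)$ gives
$$|\dot u-f^\eta(u)|_\infty\le2\rho.\tag{2}$$
Moreover, $f^\eta\to f$ uniformly as $\eta\to0$.

Third, if $\beta>0$ and $\rho\le\beta/8$, then
$$|f(u)|_\infty\ge\beta\quad\Longrightarrow\quad R\ge\frac{\beta^2}{16kL}.\tag{3}$$
To see this, suppose that $f_i(u)\ge\beta$; the other sign is symmetric. Write $\bar\phi=\phi_i((Wu)_i)$. A share of at least $\frac12(1+\bar\phi)-\beta/4-\rho$ of group $i$ has $\pi_{ij}>\beta/(2L)$. A share of at most $\frac12(1+\bar\phi)-\beta/2$ plays strategy 2. So a share of at least $\beta/8$ of the group has regret at least $\beta/(2L)$.

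The next lemma is the only place where wildness is used. Let
$$C=\{(W_{12},W_{21}):W\in\mathcal K_2\}.$$
This is a convex cone in $\mathbf R^2$, invariant under exchanging coordinates.

**Lemma A.2.**

(i) *There exist $H\in\mathcal K_2$, $s\in\{-1,1\}$, and $\gamma\ge0$ such that $H$ has eigenvectors $(1,s)$ and $(1,-s)$, with eigenvalues $1$ and $-\gamma$ respectively.*

(ii) *There exist $\omega\in\{-1,1\}$ and $(c,c')\in C$ such that $(\omega,\omega)\in\operatorname{int}C$ and $\omega cc'<0$.*

**Proof.** By continuity, each of (SE), (ES), and (SC) fails at an interior state of some game in $\mathcal G$.

(i) Choose $F$, $\hat x$, and upward $z_1,z_2$ with $(z_1-z_2)\cdot DF(\hat x)(z_1-z_2)>0$. Adding the matrices generated by $(z_1,z_2)$ and by $(z_2,z_1)$ gives
$$\begin{pmatrix}a&b\\ b&a\end{pmatrix}\in\mathcal K_2\quad\text{with } a>b.$$
If $a+b\le0$, divide by $a-b$ and take $s=-1$. Otherwise the upward direction $z=z_1+z_2$ satisfies $z\cdot DF(\hat x)z=a+b>0$. Then the matrix with all entries equal to $\frac12$ lies in $\mathcal K_2$, and we take $s=1$ and $\gamma=0$.

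(ii) The symmetric part of $DF(\hat x)$ in part (i) is nonzero on $TX$, and upward directions span $TX$. So some point of $C$ has a nonzero coordinate sum. By symmetry, $(\omega,\omega)\in C$ for some $\omega\in\{-1,1\}$.

Since (ES) fails, $C$ contains a point $(c_1,c_2)$ with $c_1\ne c_2$. For large $t$, the points $t(\omega,\omega)+(c_1,c_2)$ and $t(\omega,\omega)+(c_2,c_1)$ are linearly independent, and their sum is a positive multiple of $(\omega,\omega)$. Thus $(\omega,\omega)\in\operatorname{int}C$.

If $\omega=-1$, take $(c,c')=(-1,-1)$. If $\omega=1$, suppose that $cc'\ge0$ throughout $C$. The open connected set $\operatorname{int}C$ then lies in the positive quadrant, so $C$ lies in the nonnegative quadrant. This contradicts the failure of (SC). □

Call a vector field on $[-1,1]^d$ *representable* if it has the form
$$V(y)=By+\sum_{h=1}^n\ell^h\sigma_h(r^h\cdot y),\tag{4}$$
where:

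- $(B_{ij},B_{ji})\in C$ for all $i\ne j$;
- $(\ell^h_i,r^h_i)\in C$ for all $h$ and $i$;
- each $\sigma_h:\mathbf R\to\mathbf R$ is nondecreasing, bounded, and $C^1$ with bounded derivative.

The diagonal of $B$ is unrestricted.

**Lemma A.3.** *Every polynomial vector field $V$ is representable. If $V(0)=0$, then for all small $\theta>0$ there is a representable field within $O(\theta^2)$ of $V$, with derivative $DV(0)$ at the origin, whose functions $\sigma_h$ are linear on $[-\theta,\theta]$.*

**Proof.** Let $\mathbf 1$ be the vector of ones. By Lemma A.2(ii), there is an open neighborhood $\mathcal N$ of $\omega\mathbf 1$, not containing $0$, such that $(\ell_i,r_i)\in C$ for all $i$ whenever $\ell,r\in\mathcal N$.

The functions $(r\cdot y)^j$ with $r\in\mathcal N$ span the homogeneous polynomials of degree $j$. Indeed, a linear functional annihilating them defines a polynomial in $r$ that vanishes on $\mathcal N$, so the functional is zero. Also, $\mathcal N$ spans $\mathbf R^d$. Hence
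$$V(y)=\sum_h\ell^hP_h(r^h\cdot y)$$
for some polynomials $P_h$ and some $\ell^h,r^h\in\mathcal N$.

Add a linear function to each $P_h$, so that its derivative is strictly positive on the range of $r^h\cdot y$. Compensate with a linear term $My$. Next, with $(c,c')$ from Lemma A.2(ii) and $t>0$, write
$$My=\big(M-tcc'\,\mathbf 1\mathbf 1^\top\big)y+(c\mathbf 1)\,t\,(c'\mathbf 1\cdot y).$$
The last term is of the kind allowed in (4). The off-diagonal pairs of the matrix in parentheses are $(M_{ij},M_{ji})+t|cc'|(\omega,\omega)$, and these lie in $C$ for large $t$. Modifying the scalar functions outside the ranges of their arguments now gives (4).

If $V(0)=0$, no constant terms are needed, so $\sigma_h(0)=0$ and $\sigma_h'(0)>0$. Let $\chi$ be smooth, equal to 0 on $[-1,1]$, and equal to 1 outside $[-2,2]$. Replace $\sigma_h(t)$ by
$$\sigma_h'(0)t+\chi(t/\theta)\big(\sigma_h(t)-\sigma_h'(0)t\big).$$
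This changes $\sigma_h$ by $O(\theta^2)$ and $\sigma_h'$ by $O(\theta)$, and only on $[-2\theta,2\theta]$. Monotonicity is therefore preserved. □

**Lemma A.4.** *Let $V$ be representable, with $y_iV_i(y)<0$ whenever $|y_i|\ge\frac12$, and let $\delta>0$. There exist a network, a linear map $Y:\mathbf R^k\to\mathbf R^d$, a relatively open set $U\subseteq[-1,1]^k$ with $Y(U)=\operatorname{int}Q$, and $\varepsilon,\rho_0,t_0>0$ such that:*

(i) *Every absolutely continuous path in $[-1,1]^k$ with $|\dot u-f(u)|_\infty\le\rho_0$ almost everywhere lies in $U$ at all times $t\ge t_0$. If it starts in $\overline U$, it lies in $U$ at all times $t>0$.*

(ii) *If $u\in\overline U$ and $|e|_\infty\le\rho_0$, then $\big|\varepsilon^{-1}Y(f(u)+e)-V(Yu)\big|\le\delta$.*

We call the paths in part (i) *approximate solutions*.

**Proof.** The construction has a large parameter $\lambda$ and a small parameter $\varepsilon$, chosen in that order. Constants in $O(\varepsilon)$ and $O(\varepsilon^2)$ may depend on $\lambda$.

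*The network.* We use $k=2d+n$ coordinates. For each $i\le d$ there is a pair, written $(a_i,sb_i)$, with $s$ from Lemma A.2(i). For each $h\le n$ there is one coordinate, written $w_h/\lambda$. Put
$$y_i=\frac{a_i+b_i}2,\qquad \Delta_i=\frac{a_i-b_i}2,\qquad Yu=y .$$
Let $W\in\mathcal K_k$ be the sum of the following matrices:

- a copy of $H$ on each pair;
- for each $i<j$, $2\varepsilon$ times a matrix in $\mathcal K_2$ with off-diagonal entries $(B_{ij},B_{ji})$, placed on $(a_i,a_j)$;
- for each $i$ and $h$, $2\varepsilon\lambda$ times a matrix in $\mathcal K_2$ with off-diagonal entries $(\ell^h_i,r^h_i)$, placed on $(a_i,w_h/\lambda)$.

The components of $Wu$ for pair $i$ and for coordinate $h$ are then
$$y_i-\gamma\Delta_i+2\varepsilon\xi_i,\qquad s(y_i+\gamma\Delta_i),\qquad 2\varepsilon\lambda\big(r^h\cdot a+q_hw_h/\lambda\big),$$
where
$$\xi_i=D_ia_i+\sum_{j\ne i}B_{ij}a_j+\sum_h\ell^h_iw_h .$$
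The numbers $D_i$ and $q_h$ collect diagonal entries. Neither depends on $\varepsilon$, and $q_h$ does not depend on $\lambda$.

Let $\kappa_i=B_{ii}-D_i$. Give both coordinates of pair $i$ the odd response function
$$\psi_i(t)=\max\{-1,\min\{1,(1+\varepsilon\kappa_i)t\}\}.$$
For small $\varepsilon$ it is nondecreasing and 2-Lipschitz.

Let $S$ bound all the $|\sigma_h|$, and take $\lambda>S+1$. Give coordinate $h$ the response $\sigma_h(t/(2\varepsilon\lambda))/\lambda$ on a bounded neighborhood of its possible inputs. Extend it to a nondecreasing Lipschitz function onto $[-1,1]$.

Set $\rho_0=\varepsilon^2/\lambda$. Up to errors of at most $\varepsilon^2$, approximate solutions satisfy
$$\begin{aligned}
\dot a_i&=\psi_i(y_i-\gamma\Delta_i+2\varepsilon\xi_i)-a_i,\\
\dot b_i&=\psi_i(y_i+\gamma\Delta_i)-b_i,\\
\dot w_h&=\sigma_h(r^h\cdot a+q_hw_h/\lambda)-w_h .
\end{aligned}\tag{5}$$

*The set $U$.* We define $U$ by four families of inequalities of the form $|g|<\beta$. For each family we show the following: if the weak versions of the earlier inequalities hold and $|g|\ge\beta$, then $|g|$ decreases at a rate bounded away from zero. Applying this to the four families in turn proves part (i).

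(U1) $|w_h|<S+1$. The claim is immediate from (5). Given (U1), we have $|\xi_i|\le\Xi$ for some $\Xi$ independent of $\varepsilon$.

(U2) $|\Delta_i|<(2\Xi+1)\varepsilon$. Suppose that $\Delta_i\ge0$. Since $\gamma\ge0$ and $\psi_i$ is nondecreasing and 2-Lipschitz,
$$\dot\Delta_i\le2\varepsilon\Xi-\Delta_i+\varepsilon^2 .$$
The case $\Delta_i\le0$ is symmetric. Given (U1) and (U2), both arguments of $\psi_i$ in (5) equal $y_i+O(\varepsilon)$. Hence $\dot a=O(\varepsilon)$.

(U3) $|g_h|<2K_1/\lambda$, where
$$g_h=w_h-\sigma_h(r^h\cdot a),\qquad K_1=1+(S+1)\max_h|q_h|\,\|\sigma_h'\|_\infty .$$
By (5) and the bound on $\dot a$, we have $|\dot g_h+g_h|\le K_1/\lambda+O(\varepsilon)$. This gives the claim for small $\varepsilon$. Given (U1)–(U3), the choice of $\kappa_i$ and (4) yield
$$\kappa_iy_i+\xi_i=V_i(y)+O(1/\lambda)+O(\varepsilon).\tag{6}$$

(U4) $|y_i|<\frac12$. When the truncation in $\psi_i$ is inactive, averaging the first two equations of (5) gives
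$$\dot y_i=\varepsilon(\kappa_iy_i+\xi_i)+O(\varepsilon^2).\tag{7}$$
If $y_i\ge\frac12$, truncation can only lower $\dot y_i$. If $y_i\le-\frac12$, it can only raise $\dot y_i$. By compactness, $y_iV_i(y)$ is bounded above by a negative constant in both regions. So (6) gives the claim for large $\lambda$ and small $\varepsilon$.

On $\overline U$ the truncation is inactive, so (6) and (7) prove part (ii). Finally, for $y\in\operatorname{int}Q$, the state with $a=b=y$ and $w_h=\sigma_h(r^h\cdot y)$ lies in $U$. Thus $Y(U)=\operatorname{int}Q$. □

**Proof of Theorem 3.1.** Extend $V$ to $[-1,1]^d$ by composing it with the nearest point projection onto $Q$. Then $y_iV_i(y)<0$ whenever $|y_i|\ge\frac12$. Choose a polynomial field within $\delta/2$ of $V$ with the same property. It is representable by Lemma A.3, so Lemma A.4 applies with accuracy $\delta/2$.

Apply Lemma A.1 to the resulting network, with $(4+L)\rho\le\rho_0$. By (1), the affine surjection $x\mapsto u$ sends solutions of (P) to approximate solutions. Pulling $U$ and $Y$ back to $X$ completes the proof. □

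The remaining proofs use the planar field
$$V^0(y)=(1-16|y|^2)\,y+(-y_2,y_1).$$
On $[-1,1]^2$ it satisfies $y_iV^0_i(y)\le-3y_i^2+|y_i|<0$ when $|y_i|\ge\frac12$. Also,
$$|V^0(y)|\ge|y|,\qquad y\cdot V^0(y)\ge\tfrac34|y|^2\ \text{ for }|y|\le\tfrac18.\tag{8}$$
Its nonzero solutions rotate at unit angular speed and approach the circle $|y|=\frac14$.

**Proof of Theorem 4.1.** Apply Lemmas A.3 and A.4 to $V^0$ with $\delta=\frac1{16}$, and let
$$T=\{u\in U:|Yu|>\tfrac18\}.$$
By (8) and Lemma A.4(ii), $|Yu|$ strictly increases along approximate solutions in $\overline U$ when $|Yu|=\frac18$. So approximate solutions starting in $\overline T$ lie in $T$ at all positive times.

On $\overline T$ we have $|V^0(Yu)|\ge\frac18>\delta$. By Lemma A.4(ii), $f(u)+e\neq0$ there whenever $|e|_\infty\le\rho_0$. That is,
$$|f(u)|_\infty>\rho_0\quad\text{on }\overline T.\tag{9}$$

Apply Lemma A.1 with $(8+L)\rho\le\rho_0$. Let $O$ and $A$ be the preimages of $T$ and $\overline T$ in $X$. By (1), solutions of (P) starting in $A$ lie in $O$ at all positive times. By (1) and (9), $A$ contains no rest point. By (3) and (9), $R\ge c$ on $A$, with $c=\rho_0^2/(16kL)$. The theorem now follows from Kurtz's theorem. □

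**Proof of Theorem 3.2.** Clearly (ii) implies (iii).

To see that (iii) implies (i), suppose that $\mathcal G$ is wild, and take $F$, $O$, and $A$ from the preceding proof. For small $\eta$, disturbances equal to $\eta$ times a draw from $\nu_0$ are $\rho$-small. They generate the same dynamic as the game $F/\eta\in\mathcal G$ does under $\nu_0$. This dynamic maps the compact set $A$ into the relatively open set $O\subseteq A$ at all positive times. The intersection of the forward images of $A$ is therefore an attractor, and it contains no rest point.

Now assume (i). In stable games and potential games, all limit points of solutions of (P) are perturbed equilibria [13, Theorems 3.1 and 3.2], so (ii) holds.

In supermodular games, (P) is cooperative with respect to stochastic dominance. This is shown in the proof of [13, Theorem 3.3], in a step that does not use irreducibility. Hence the flow $\Phi_t$ preserves the order in which $x\le x'$ means that $x'-x$ is upward. We finish with an argument of Hirsch [11].

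Let $K$ be an attractor. It lies in the relative interior of $X$, since all choice probabilities are positive. Let $\Omega$ be the set of $z\in K$ for which there are $x_n\to z$ and $t_n\to\infty$ with $\Phi_{t_n}(x_n)\to z$. This set is compact, and it contains every limit point of every solution attracted to $K$.

Let $z$ be a maximal element of $\Omega$. Choose $x'$ in the basin of $K$ with $x'-z$ in the relative interior of the upward cone; we write $x'\gg z$. Then $\Phi_{t_n}(x')\ge\Phi_{t_n}(x_n)$ for large $n$. So the solution from $x'$ has a limit point $z'\ge z$, and $z'=z$ by maximality. Hence $\Phi_t(x')\ll x'$ for all $t$ in some open interval of positive times.

By the convergence criterion for monotone flows [19, Theorem 1.2.1], a bounded solution with this property converges to a rest point. That rest point lies in $K$. □

**Proof of Corollary 3.3.** Part (i) follows from Theorem 3.2, because the three classes are closed.

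For part (ii), it suffices that each class contains a game belonging to neither of the others. Three 2 × 2 bimatrix games serve. Matching Pennies is stable. The game in which both players gain from mismatching, with identical payoffs, is a potential game. The game in which one player gains from matching and the other is indifferent is supermodular. □

**Proof of Theorem 4.2.** We construct a trapping set in which play has the desired distribution, show that its basin is dense, and then compare the probabilities of entering and leaving it.

*Step 1: the target dynamic.* Choose a polynomial map $G:\mathbf R^2\to\mathbf R^d$ with $G(0)=0$ and $G([-1,1]^2)\subset\operatorname{int}Q$, which sends the uniform distribution on the circle $|y|=\frac14$ to within $\delta/4$ of $\Gamma$. To obtain $G$, approximate $\Gamma$ by finitely many interior atoms, take a loop that dwells at each atom for nearly the appropriate time, extend it continuously, and approximate by a polynomial.

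On $[-1,1]^{2+d}$ define
$$V(y,v)=\big(V^0(y),\ \Lambda(G(y)-v)\big).$$
This field satisfies the sign condition of Lemma A.4, vanishes at the origin, and has $1\pm\mathrm i$ among the eigenvalues of $DV(0)$.

Along its solutions, $v-G(y)$ is $O(1/\Lambda)$ after an initial transient. So by Gronwall's inequality, we can fix $\Lambda$ large, then $\tau_1$ large, and then $\delta_1\in(0,\frac1{16})$ small, so that the following holds.

(∗) Along every path in the cube with $|y(0)|\ge\frac18$ whose velocity is within $\delta_1$ of $V$, the occupation measure of $v$ over $[0,\tau_1]$ is within $\delta/2$ of $\Gamma$.

*Step 2: the trapping set.* For small $\theta$, take the modified field from Lemma A.3 and apply Lemma A.4 with accuracy $\theta^2$. The vector of pair averages in that construction is now $\bar y=(y,v)$. Along approximate solutions in $\overline U$, the velocity of $\bar y$ in the time variable $\tau=\varepsilon t$ is within $\delta_2=K_2\theta^2$ of $V(\bar y)$. Here $K_2$ does not depend on $\theta$, and we take $\delta_2\le\delta_1$.

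Let $T=\{u\in U:|y|>\frac18\}$. As in the proof of Theorem 4.1, approximate solutions starting in $\overline T$ lie in $T$ at all positive times, and (9) holds.

By (8), $d|y|/d\tau\ge\delta_2/2$ whenever $u\in U$ and $2\delta_2\le|y|\le\frac18$. So an approximate solution that never enters $T$ eventually satisfies $|y|\le2\delta_2$. Since $G(0)=0$, the equation for $v$ then shows that it eventually remains in
$$Z=\{u\in\overline U:|\bar y|\le K_3\theta^2\},$$
for some $K_3$ independent of $\theta$. Take $\theta$ small enough that $K_3\theta^2\le\delta$.

Choose $\theta$ small, then $\lambda$ large, and then $\varepsilon$ small. On $Z$, the arguments of the $\psi_i$ in (5) then lie in $[-\frac12,\frac12]$, and those of the $\sigma_h$ lie in $[-\theta/2,\theta/2]$. Each response function is therefore linear on a neighborhood of a compact interval containing its inputs from $Z$. In particular, $f(u)=Mu$ on $Z$ for some matrix $M$.

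We claim that $M$ has an eigenvalue with positive real part. In the coordinates $(\bar y,\Delta,w)$, the rows of $M$ for $\bar y$ are given by (7) and are $O(\varepsilon)$. At $\varepsilon=0$ the other rows are
$$\dot\Delta=-(1+\gamma)\Delta,\qquad \dot w_h=\sigma_h'(0)\big(r^h\cdot(\bar y+\Delta)+q_hw_h/\lambda\big)-w_h .$$
Their $(\Delta,w)$ block is triangular, with negative diagonal for large $\lambda$. Taking the Schur complement of this block shows that $M$ has $2+d$ eigenvalues which, after division by $\varepsilon$, converge as $\varepsilon\to0$ to the eigenvalues of
$$B+\sum_h\frac{\sigma_h'(0)\,\ell^h(r^h)^\top}{1-\sigma_h'(0)q_h/\lambda}=DV(0)+O(1/\lambda).$$
This proves the claim for large $\lambda$ and small $\varepsilon$.

The network is now fixed. It does not depend on $\nu_0$ or $\eta$.

*Step 3: the basin is dense.* Fix $\nu_0$. We show that for all small $\eta$, the initial states from which $\dot u=f^\eta(u)$ enters $T$ are dense in $[-1,1]^k$. This equation defines a flow on $\mathbf R^k$ under which the cube is forward invariant. Take $\eta$ small enough that $|f^\eta-f|_\infty\le\rho_0/2$.

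Suppose that an $L$-Lipschitz function $\phi$ is linear within distance $b$ of an interval. On that interval, the function
$$t\mapsto E\phi(t+\eta(\zeta_2-\zeta_1))-\phi(t)$$
has Lipschitz constant at most $2L\,P(\eta|\zeta_2-\zeta_1|\ge b)$. Hence the difference $D$ between two solutions lying in $Z$ satisfies
$$|\dot D-MD|\le o(1)|D|\quad\text{as }\eta\to0 .$$

Choose $\alpha_0>0$ below the largest real part of an eigenvalue of $M$, and different from all these real parts. Splitting $M-\alpha_0I$ into its stable and unstable parts gives a quadratic form $\Psi$, positive at some vector $D_0$, with
$$\nabla\Psi(D)\cdot(M-\alpha_0I)D\ge|D|^2 .$$
For small $\eta$ it follows that $\frac d{dt}\Psi(D)\ge2\alpha_0\Psi(D)$. So two solutions that initially differ by a nonzero multiple of $D_0$ cannot both remain in $Z$ forever.

The set of states whose solutions remain in $Z$ forever is thus closed and nowhere dense. By Step 2, every state in the cube whose solution avoids $T$ lies in the preimage of this set under the flow at some integer time. Baire's theorem gives the claim.

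*Step 4: the stationary distribution.* Fix such an $\eta$. Apply Lemma A.1 with $\rho\le\rho_0/8$, to be reduced below. By (2), solutions of (P) give approximate solutions.

Let $N'$ be the number of agents in a group, and write $u_t=u(X^N_t)$. By (2),
$$u_t=u_0+\int_0^t\big(f^\eta(u_s)+e_s\big)\,ds+\mathcal M_t,\qquad |e_s|_\infty\le2\rho,\tag{10}$$
where $\mathcal M$ is a martingale. Each of its coordinates has jumps of size $2/N'$, occurring at rate at most $N'$. Bernstein's inequality for martingales gives, for all $t,\beta>0$,
$$P\Big(\sup_{s\le t}|\mathcal M_s|_\infty>\beta\Big)\le2k\,e^{-\kappa(t,\beta)N'},\tag{11}$$
where $\kappa(t,\beta)>0$ does not depend on $\rho$, $J$, or the initial state. Also, since $|\pi_{ij}|\le K_0$, all choice probabilities are at least some $p_0>0$ that does not depend on $\rho$ or $J$.

We first bound the probability of leaving $T$. The time-one map of $f^\eta$ sends $\overline T$ to a compact subset of $T$. By (10), (11), and Gronwall's inequality, there is a $\kappa>0$ such that, for all small $\rho$ and all initial states with $u_0\in T$,
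$$P(u_1\notin T)\le2k\,e^{-\kappa N'}.\tag{12}$$

Next we bound the probability of entering $T$. Choose $\alpha\in(0,1)$ so small that
$$k\alpha\Big(1+\log\frac1{\alpha p_0}\Big)\le\frac\kappa2 .$$
By Step 3, there is a finite set of *targets*, $\alpha$-dense in the cube in the sup norm, whose $f^\eta$-solutions enter $T$. Choose an integer $t_1$ such that all these solutions are in $T$ at time $t_1-\alpha$. These choices do not depend on $\rho$.

For large $N'$ and any initial state, changing the strategies of at most $k\alpha N'$ specified agents brings $u$ within $2/N'$ of a target. Consider the event that, during $[0,\alpha]$, each of these agents revises exactly once and changes strategy, and no other agent revises. Its probability is at least
$$e^{-k\alpha N'}(\alpha p_0)^{k\alpha N'}\ge e^{-\kappa N'/2}.$$
Now fix $\rho$ small enough that (12) holds and that, by (10), (11), and Gronwall's inequality, $u_{t_1}\in T$ has conditional probability at least $\frac12$ given this event, for all large $N'$. Then from every initial state,
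$$P(u_{t_1}\in T)\ge\tfrac12e^{-\kappa N'/2}.\tag{13}$$

For the stationary process, the events $\{u_0\notin T,\ u_{t_1}\in T\}$ and $\{u_0\in T,\ u_{t_1}\notin T\}$ have equal probability. So (12) and (13) give
$$\tfrac12e^{-\kappa N'/2}\,\mu^N(u\notin T)\le2kt_1e^{-\kappa N'} .$$
Hence $\mu^N(u\in T)\to1$.

*Step 5: conclusion.* Let $A$ be the preimage of $\overline T$ in $X$, and let $Y=v$.

Step 4 gives long run convergence to $A$. By (9), $A$ contains no perturbed equilibrium. By (3) and (9), $R\ge\rho_0^2/(16kL)$ on $A$. This proves (i).

A perturbed equilibrium gives a constant approximate solution that avoids $T$. By Step 2 it lies in $Z$, which proves (iii).

For (ii), run the stationary process over $[0,\tau_1/\varepsilon]$. With probability tending to one, it starts in $A$ and stays arbitrarily close to the solution of (P) from its initial state. Property (∗) applies to that solution. By stationarity, $\mu^N\circ Y^{-1}$ is the expected occupation measure of $Y(X^N_t)$ over this interval. Convexity of $\mathcal W(\cdot,\Gamma)$ now gives (ii).

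Finally, divide payoffs and disturbances by $K_0$. This leaves the process unchanged and bounds payoff differences by 1. Since $K_0$, $\rho_0$, $k$, and $L$ depend only on the network, the theorem holds with $c=\rho_0^2/(16kLK_0)$. □
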